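# A One-Identity Proof of the Necessary Conditions for kth Order Optimal Discriminants

Claude

*Autonomous unpublished manuscript*

## Abstract

Jones showed that a locally optimal discriminant function is a critical point of a weighted sum of its central moments, and a strict local minimum of that sum if the error is strictly concave in the moments. This note reads both conclusions from one identity. Three conditions on the moments, which his proof uses but his statement omits, are made explicit; without them the statement is false.

## Contents

I. Introduction
II. Proof of the Necessary Conditions
III. The Normal Case
IV. Linear Discriminants of Order at Most Three
Footnotes
References

## I. Introduction

An observation in $R^d$ comes from a random variable $X_1$ with prior probability $\alpha$, or from $X_2$ with prior probability $1-\alpha$, where $0<\alpha<1$. We wish to tell which. When the two densities are unknown the likelihood ratio cannot be formed, and one compares some other function of the observation with a threshold.

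**Def. 1** A *discriminant function* is a measurable map $L:R^d\to R$. Its *error* is

$$\inf_{t}\ \big[\alpha\,\mathrm{Prob}\{L(X_1)>t\}+(1-\alpha)\,\mathrm{Prob}\{L(X_2)\le t\}\big].$$

Theorem 1 of Jones (1) concerns a family of discriminants whose errors are determined by their moments up to order $k$. It locates the best member among the critical points, or the strict local minima, of weighted sums of those moments.

In II we prove that theorem by writing the increase in the weighted sum as the increase in error plus the gap between the error function and its tangent plane. Both terms vanish to first order, and under concavity both are nonnegative. We assume only what Jones states or uses in his proof. In III a similar identity treats normal discriminants without any study of the error function, and two examples show that the printed theorem needs correction. In IV we show that it needs none for nondegenerate linear discriminants with $k\le3$, which is Jones's application.

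## II. Proof of the Necessary Conditions

Let $\mathcal D$ be a location family of continuous densities $\mu(m,v^2,\dots,v^k)$ on the line, indexed by the mean $m$ and the central moments $v^2,\dots,v^k$. For $v=(v_1^2,\dots,v_1^k;\,v_2^2,\dots,v_2^k)\in R^{2(k-1)}$ put

$$E_\alpha(v)=\inf_t\Big\{\alpha\int_t^{\infty}\mu(0,v_1^2,\dots,v_1^k)\,dx+(1-\alpha)\int_{-\infty}^t\mu(1,v_2^2,\dots,v_2^k)\,dx\Big\}.$$

Let $L(a)$, $a\in A\subset R^q$, be discriminants whose densities under both hypotheses belong to $\mathcal D$, and whose type 2 mean exceeds their type 1 mean by 1. If $v(a)$ is the vector of central moments of $L(a)$, then the error of $L(a)$ is

$$F(a)=E_\alpha(v(a)).$$

Fix an interior point $a'$ of $A$ and write $v'=v(a')$. We assume that $F$ has first partial derivatives at $a'$, and that $E_\alpha$ is differentiable at $v'$ with gradient $g$. Both are contained in the hypotheses of (1).

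**Def. 2** The *gap* of $E_\alpha$ below its tangent plane at $v'$ is

$$G(v)=E_\alpha(v')+g\cdot(v-v')-E_\alpha(v).$$

Differentiability says that $G(v)=o(\|v-v'\|)$. Strict concavity at $v'$ says that $G(v)>0$ for all $v\ne v'$ near $v'$; see Footnote (1). Jones's hypothesis of *monotone error* says that $g\neq0$.

His proof also relies on three conditions that he does not state. Here $e_1,\dots,e_q$ are the coordinate vectors.

- **(A)** $v(a'+te_r)-v'=O(t)$ as $t\to0$, for each $r$. He uses more than this when he takes partial derivatives of the moments.
- **(B)** $v$ is continuous at $a'$. He uses this to apply local concavity at $v(a)$.
- **(C)** $v(a)\ne v'$ for all $a\neq a'$ near $a'$. He uses this to make his last inequality strict.

**Theorem 1** Suppose that $g\ne0$ and that $F$ has a local minimum at $a'$. Let $\beta=g/\|g\|$, so that the entries $\beta_i^j$ lie in $[-1,1]$ and are not all zero, and let

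$$S(a)=\beta\cdot v(a)=\sum_{i=1}^2\sum_{j=2}^k\beta_i^j\,v_i^j(a).$$

(i) Under (A), $a'$ is a critical point of $S$.

(ii) Under (B), if $E_\alpha$ is strictly concave at $v'$, then $S(a)\ge S(a')$ for all $a$ near $a'$, with equality exactly when $v(a)=v'$. Thus $a'$ is a strict local minimum of $S$ if and only if (C) holds.

**Proof** By the definition of $G$,

$$\|g\|\,\big[S(a)-S(a')\big]=\big[F(a)-F(a')\big]+G(v(a)).\tag{$*$}$$

(i) Take $a=a'+te_r$. The first term on the right is $o(t)$, because a partial derivative vanishes at a local minimum. The second is $o(\|v(a)-v'\|)$, which is $o(t)$ by (A). So $\partial S/\partial a_r$ exists at $a'$ and is zero.

(ii) For $a$ near $a'$ the first term is nonnegative. By (B) and strict concavity the second is positive unless $v(a)=v'$, in which case both terms are zero. ∎

This gives both of Jones's conclusions with a single set of weights. Nothing is lost through (C): if it fails, no function of the moments has a strict local minimum at $a'$.

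The only earlier proof of the general theorem that we know is Jones's, and it is already short. He obtains (i) from the chain rule and (ii) from a separate argument with directional derivatives. The weights (up to scale) and the use of the tangent plane are his, and our step (ii) is a rearrangement of his last inequality. The saving is that $(*)$ yields (i) as well, so that one argument replaces two. The moments are never differentiated, and they need not have derivatives.

For linear discriminants and $k=2$, the reduction to a weighted sum of variances goes back to Anderson and Bahadur (2) and to Peterson and Mattson (3). When $E_\alpha$ is concave, $G$ is the Bregman divergence of $-E_\alpha$. Adding such a divergence to an objective is a standard device in majorization algorithms; see Section 4 of (4).

## III. The Normal Case

Let $\mathcal D$ be the normal family. Write $v=(w,z)$ for the two variances, $v'=(w',z')$, and $Q$ for the upper tail probability of the standard normal. A threshold $t$, measured from the type 1 mean, gives error probabilities

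$$Q\big(t/\sqrt w\big)\quad\text{and}\quad Q\big((1-t)/\sqrt z\big).$$

To apply his theorem here, Jones solves for the best threshold, differentiates $E_\alpha$, and finds a region in which it is concave. His Corollary 2 then gives a local minimum of a convex combination of $w$ and $z$, provided both error probabilities lie between $Q(\sqrt3)\approx .04$ and $\frac12$. An analogue of $(*)$ avoids those calculations and removes the lower bound. The differentiability assumptions of II are not imposed in the next theorem.

**Theorem 2** Suppose that $F(a)\ge F(a')$ for all $a$ in a neighborhood $U\subset A$ of $a'$, and that the error of $L(a')$ is attained at a finite threshold $c$. Let

$$T(a)=\frac{c}{w'}\,w(a)+\frac{1-c}{z'}\,z(a).$$

(i) If $w$ and $z$ have first partial derivatives at $a'$, then $a'$ is a critical point of $T$.

(ii) If both error probabilities of $L(a')$ at $c$ are below $\frac12$, that is, if $0<c<1$, then $T(a)\ge T(a')$ throughout $U$, with equality exactly when $v(a)=v'$.

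**Proof** For $a\in U$ put $s=\sqrt{w(a)/w'}$ and $u=\sqrt{z(a)/z'}$. With threshold $cs$, the discriminant $L(a)$ has the same type 1 error as $L(a')$ has with threshold $c$. Its type 2 error therefore cannot be smaller. Since $Q$ is strictly decreasing, this means $1-cs\le(1-c)u$. Hence the bracket is nonnegative in the identity

$$T(a)-T(a')=2\big[cs+(1-c)u-1\big]+c(s-1)^2+(1-c)(u-1)^2.$$

(i) The bracket has partial derivatives at $a'$ and takes its minimum value $0$ there. So it is $o(t)$ at $a=a'+te_r$, while the squares are $O(t^2)$.

(ii) All three terms are nonnegative, and they vanish together exactly when $s=u=1$. ∎

The device of holding one error probability fixed, and these weights, come from the treatment of linear discriminants in (2). The same weights are derived by differentiation in (5). Part (ii) requires neither linearity nor continuity in $a$, and with $U=A$ it applies to global minima.

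We now show that (A) and (C) cannot simply be omitted from Theorem 1. Take $\alpha=\frac12$ and $v'=(2,2)$. Jones's hypotheses on $E_\alpha$ all hold there; see Footnote (2).

**Example 1** Let $X_1$ and $X_2$ be normal in $R^3$, with identity covariance and means $(0,0,0)$ and $(1,0,0)$. For real $a$ let

$$L(a)(x)=x_1+x_2\cos a+x_3\sin a.$$

Then $v(a)=(2,2)$ for all $a$. Every $a$ minimizes $F$, and (A) and (B) hold. But every weighted sum of the moments is constant and has no strict local minimum.

**Example 2** By the implicit function theorem, the level set of $E_\alpha$ through $p_0=(2,2)$ is an arc near $p_0$. Choose two further points $p_1,p_2$ on it, close to $p_0$. The three are not collinear, since a strictly concave function on a segment takes no value three times. Let $v(a)=(w(a),z(a))$ equal $p_0$ for $a=0$, $p_1$ for $a>0$, and $p_2$ for $a<0$.

To realize these variances, take $X_1=(W,Y)$ and $X_2=(-W,Y)$, with $W$ uniform on $(0,1)$ and $Y$ an independent standard normal. Let $L(a)(x)$ be $\sqrt{w(a)}\,x_2$ if $x_1>0$, and $1+\sqrt{z(a)}\,x_2$ otherwise.

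Here $F$ is constant, so it is differentiable and has a minimum at $0$. But $\beta\cdot v$ has a derivative at $0$ only if $\beta$ is orthogonal to both $p_1-p_0$ and $p_2-p_0$, that is, only if $\beta=0$.

## IV. Linear Discriminants of Order at Most Three

Return to the setting of II, with $k=2$ or $3$ and

$$L(a)=L_0+\sum_{r=1}^q a_rL_r,\qquad a\in R^q.$$

Call the family *nondegenerate* if $\sum_{r=1}^q h_rL_r(X_1)$ has positive variance for every $h\ne0$. The class in Section IV of (1) is of this kind: there $L_0=x_1$ and $L_r=x_{r+1}-x_1$, and the coordinates are uncorrelated with positive variances.

**Corollary** Let the family be nondegenerate and $k\le3$. If $g\neq0$ and $F$ has a local minimum at $a'$, then $a'$ is a critical point of $S$. If also $E_\alpha$ is strictly concave at $v'$, then $a'$ is a strict local minimum of $S$.

**Proof** The entries of $v(a)$ are polynomials of degree at most three, so (A) and (B) hold. Theorem 1(i) gives the first assertion.

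For the second, take an open ball about $a'$ on which the conclusion of Theorem 1(ii) holds. Suppose that $S(a'+h)=S(a')$ for some $a'+h$ in this ball with $h\ne0$. The polynomial $S(a'+th)-S(a')$ is nonnegative on an open interval containing $[0,1]$, and it vanishes at $0$ and $1$. Both zeros are multiple and its degree is at most three, so it vanishes identically.

By the equality clause, $v(a'+th)$ is then constant for $0\le t\le1$. But its entry $v_1^2$ is a quadratic in $t$ whose leading coefficient, the variance of $\sum h_rL_r(X_1)$, is positive. This is a contradiction. ∎

The idea of restricting a cubic to a line is taken from the proof of Jones's Lemma 3.

## Footnotes

(1) Jones does not define strict concavity at a point; the strict tangent inequality is the property that his proof uses. It follows from strict concavity on a ball about $v'$. Indeed, for $h\neq0$ with $v'+h$ in the ball, the quotient $[E_\alpha(v'+th)-E_\alpha(v')]/t$ is strictly decreasing on $(0,1]$ and tends to $g\cdot h$ as $t\to0$. Setting $t=1$ gives $G(v'+h)>0$.

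(2) For the normal family with $\alpha=\frac12$, Lemmas 1 and 2 of (1) state that $E_\alpha$ has a continuous, nonvanishing gradient. Theorem 2 of (1) gives strict concavity near any $(w,z)$ whose best threshold $c$ satisfies $0<c<1$, $3w>c^2$ and $3z>(1-c)^2$. At $(2,2)$ we have $c=\frac12$. These facts are used only for the two examples, and not for Theorems 1 and 2 or the Corollary.
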